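\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xh}{\hat{X}}
\newcommand{\Xt}{\tilde{X}}
\newcommand{\Xo}{\bar{X}}
\newcommand{\Hn}{\mathcal{H}_0}

\title{Extending the Model-X Framework to Missing Non-Null Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs control the False Discovery Rate (FDR) without a model for the response, but they need a fully observed design. Koyuncu, Gittens and Yener extended the guarantee to data Missing At Random (MAR) under a further condition, which forces every variable with missing entries to be null. We remove that condition for sequential missingness mechanisms whose probabilities are either known, or unknown and constant on observed strata. Our procedure preserves the null set instead of the data distribution. It controls the FDR in finite samples for every response distribution and every knockoff scorer, whenever the known distribution of the explanatory variables has a positive mass function on a finite product set or a positive continuous density. For dense Ising models with bounded spectral norm and a monotone regression function, it finds signals of size $\theta$ among $d$ variables from $O(\theta^{-2}\log d)$ rows, even if no row is complete. Well-conditioned Gaussian designs cost one more logarithm and need no monotonicity. Finally, we prove that MAR alone is not enough, and that interactions of high order among the explanatory variables have an unavoidable exponential cost.
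\end{abstract}

\section{Introduction}

Feature selection is most needed in datasets with many variables, and these are the datasets least likely to contain complete rows. The entries that are absent can belong to important variables just as well as to unimportant ones. An error guarantee for such data should allow for both.

We study this problem for model-X knockoffs \cite{candes}. Let $X=(X_1,\dots,X_d)$ be the explanatory variables, $Y$ the response, and $\Hn=\{j:Y\indep X_j\mid X_{-j}\}$ the set of null variables. The goal is a selection $\hat S\subseteq[d]=\{1,\dots,d\}$ with
\begin{equation}\label{eq:fdr}
\mathrm{FDR}=\E\left[\frac{|\hat S\cap\Hn|}{\max(1,|\hat S|)}\right]\le q .
\end{equation}
With complete data, knockoffs achieve \eqref{eq:fdr} when $\P_X$ is known and $\P_{Y\mid X}$ is arbitrary. Throughout, $\Hn$ refers to the complete data.

Koyuncu, Gittens and Yener \cite[Proposition 3]{kgy} proved that imputing from $\P_X$ preserves the law of $(X,Y)$, and hence \eqref{eq:fdr}, under MAR and a condition they call Missingness with Ignorable Response (MIR). MIR implies that each variable that can be missing is null. If every column has some missing entries, it leaves nothing to discover. The later guarantees known to us allow missing non-null variables, but they assume a model for the response \cite{xie} or an imputation model that is correct jointly with the response \cite{wang}.

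We need neither. Our idea is to use the randomness of the missingness pattern. We withhold some observed entries and pool them with the missing ones. From this pool we generate an auxiliary variable, without disclosing which entries of the pool were observed. The auxiliary variable has exactly the law it would have had if the whole pool had been observed, and this law is chosen to make the disclosed entries conditionally independent of the pool. A null variable can then no longer act as a proxy for a missing non-null one.

Section \ref{sec:back} recalls the knockoff filter and the limits of deletion and imputation. Section \ref{sec:main} gives the procedure and its FDR guarantee. Section \ref{sec:power} studies power, and Section \ref{sec:disc} discusses limitations and earlier work. Our contributions are the following.
\begin{itemize}
\item We prove finite-sample FDR control without MIR (Theorem \ref{thm:main}). Any variable may be missing, at unknown rates that may depend on the response and on other observed variables through finitely many strata. This addresses two directions left open in \cite{kgy}: preserving only the null set, and using a known missingness mechanism.
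\item We prove power bounds in which the cost of missing data does not grow with the dimension for bounded variables, and grows logarithmically for Gaussian ones (Proposition \ref{prop:power}). The graph of $\P_X$ may be complete.
\item We show that MIR cannot simply be deleted from the result of \cite{kgy}. Every procedure that is valid under all MAR mechanisms has trivial power in a simple model, at every sample size (Proposition \ref{prop:mar}). We also show that the cost must be exponential in the order of the interactions in $\P_X$ (Proposition \ref{prop:order}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Main notation.}
\begin{tabular}{rl}
\toprule
$N,\ d$ & Numbers of rows and of explanatory variables\\
$R$ & Missingness indicators; $R_j=1$ if $X_j$ is observed\\
$\Xo$ & $X$ with its missing entries replaced by NA\\
$O,\ \pi$ & Entries of a row retained by thinning, and the thinning rate\\
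$C,\ D$ & Disclosed entries of a row, and $D=[d]\setminus C$\\
$G,\ \gamma$ & Retained entries of $D$, and $\gamma=1-\sqrt{1-\pi}$\\
$A,\ V$ & Entries that receive knockoffs, and the auxiliary variable\\
$\Xh,\ \Xt$ & Row given to the scorer, and its knockoff\\
$\|\cdot\|$ & Euclidean norm of a vector, spectral norm of a matrix\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}\label{sec:back}

The data are $N$ i.i.d.\ copies of $(X,Y,R)$, of which we see $(\Xo,Y)$. A knockoff procedure forms two $N\times d$ matrices and passes them to a scorer, together with the responses and possibly other side information. The scorer returns $T_j$ and $\tilde T_j$ for each $j$. It must satisfy the \emph{swap condition}: exchanging the $j$th columns of the two matrices exchanges $T_j$ with $\tilde T_j$ and changes no other score. With $W_j=T_j-\tilde T_j$, the filter selects $\hat S=\{j:W_j\ge\tau\}$, where
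\begin{equation}\label{eq:filter}
\tau=\min\left\{t\in\{|W_1|,\dots,|W_d|\}\setminus\{0\}:\ \frac{1+|\{j:W_j\le-t\}|}{\max(1,|\{j:W_j\ge t\}|)}\le q\right\}
\end{equation}
and $\min\emptyset=\infty$. We use its guarantee in the following form.

\begin{lemma}[\cite{bc}; {\cite[Lemma 3.3 and Theorem 3.4]{candes}}]\label{lem:filter}
If, for each $j\in\Hn$, reversing the sign of $W_j$ leaves the joint law of $(W_1,\dots,W_d)$ unchanged, then the filter satisfies \eqref{eq:fdr}.
\end{lemma}

\subsection{Effects of Missing Non-Null Variables Under Deletion}

If $R\indep(X,Y)$, the data are Missing Completely At Random (MCAR), and one can run knockoffs on the complete rows \cite[Proposition 1]{kgy}. If entries are missing independently with probability $p$, a complete row exists with probability at most $N(1-p)^d$. One could discard less, and use an entry whenever all its neighbors in the conditional independence graph of $\P_X$ are observed. The cost is then exponential in the degree, so nothing is gained for a dense graph.

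\subsection{Effects of Missing Non-Null Variables Under Imputation}

Let $m$ and $o$ be the missing and observed indices of a pattern. MIR asks that $X_m\indep Y\mid X_o$ for every pattern of positive probability. By the weak union property this gives $X_j\indep Y\mid X_{-j}$ for each $j\in m$. Thus MIR forces all incomplete variables to be null, as \cite{kgy} notes in a special case.

To see what fails without MIR, let $X_1,X_2$ be standard normal with correlation $\rho$, where $0<|\rho|<1$, and let $Y=X_1$. Then $X_2$ is null. In a row where $X_1$ is missing completely at random and is imputed from $\P_{X_1\mid X_2}$, we have $\E[Y\mid\Xh_1,X_2]=\rho X_2$. The null variable has inherited the signal. Preventing this by imputation from $\P_{X_1\mid X_2,Y}$ would require the unknown response distribution.

\section{Extending the Model-X Framework Beyond MIR}\label{sec:main}

We first thin the observed entries so that their pattern has a known law. We then identify a property of auxiliary variables that preserves the null set, and give two constructions with this property. All random draws made by the procedure use fresh independent randomness.

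\subsection{Thinning the Observed Entries}\label{sec:thin}

Fix a tuning parameter $\pi\in(0,1)$. We say that the \emph{Sequential Missingness} (SM) condition holds if, in a known ordering of the columns, each probability $\P(R_k=1\mid X,Y,R_1,\dots,R_{k-1})$ has one of two forms:
\begin{enumerate}
\item[(a)] $e_k(\Lambda_k)$, where $e_k$ is \emph{unknown} and the stratum $\Lambda_k$ is a known finite-valued function of $(Y,\Xo_1,\dots,\Xo_{k-1})$;
\item[(b)] $e_k(X_k,Y,\Xo_1,\dots,\Xo_{k-1})$, where $e_k$ is known and $e_k\ge\pi$.
\end{enumerate}
Form (a) describes MAR mechanisms of the sequential kind studied in \cite{rg}. With one stratum per column it is independent missingness at unknown column-specific rates. Form (b) also allows an entry to be missing because of its own value. Neither form restricts $\P_{Y\mid X}$.

We choose a set of \emph{retained} entries in each column $k$. Under (b), retain each observed entry with probability $\pi/e_k$. Under (a), treat each stratum separately. List its $N_0$ rows, starting with those where $X_k$ is observed and ending with the others, each group in uniformly random order. Draw $N_1\sim\mathrm{Binomial}(N_0,\pi)$ and retain the first $N_1$ entries. We call it a \emph{shortfall} if a missing entry is retained. The analyst can see whether this has happened.

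\begin{proposition}\label{prop:thin}
Under SM, the $Nd$ retention indicators are i.i.d.\ $\mathrm{Bernoulli}(\pi)$ and independent of all the explanatory variables and responses. If every stratum in (a) has probability at least $\omega$ and satisfies $e_k\ge\pi+\Delta$ for some $\Delta>0$, then
\begin{equation}\label{eq:short}
\P(\text{shortfall})\le (d/\omega)\exp(-N\omega\Delta^2/2).
\end{equation}
\end{proposition}

\begin{proof}
Condition on all explanatory variables and responses, and on the missingness and retention indicators of columns $1,\dots,k-1$. Then $R_{1k},\dots,R_{Nk}$ are independent, with the probabilities given by SM. Under (b), entries are therefore retained independently with probability $\pi$.

Under (a), the strata are now fixed and the $R_{ik}$ are i.i.d.\ within each stratum. The list is therefore a uniformly random ordering of the stratum. Its first $N_1$ elements form a uniformly random subset of binomial size, which contains each row independently with probability $\pi$. Different strata are conditionally independent. In both cases the conditional law of column $k$ does not depend on the conditioning variables, and the first claim follows by induction on $k$.

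For \eqref{eq:short}, fix a column $k$ and a stratum $\lambda$. Realize $N_1$ as the sum, over the rows of the stratum, of independent $\mathrm{Bernoulli}(\pi)$ variables $b_i$. A shortfall there means $\sum_i\one\{\Lambda_{ik}=\lambda\}(b_i-R_{ik})>0$, and the summands are i.i.d. Hoeffding's lemma gives
\[
\E\big[e^{2\Delta(b_i-R_{ik})}\mid\Lambda_{ik}=\lambda\big]\le e^{-2\Delta^2+\Delta^2}\le1-\Delta^2/2 .
\]
By Markov's inequality the shortfall has probability at most $(1-\omega\Delta^2/2)^N$. There are at most $d/\omega$ pairs $(k,\lambda)$.
\end{proof}

We now work with one row, whose retained set is $O$. Put $\gamma=1-\sqrt{1-\pi}$. Place each element of $O$ in the \emph{disclosed} set $C$ with probability $\gamma/\pi$, and let
\begin{equation}\label{eq:split}
D=[d]\setminus C,\qquad G=O\setminus C .
\end{equation}
Then $(C,G)$ is independent of $(X,Y)$, and $C$ contains each index independently with probability $\gamma$. Given $C$, the set $G$ contains each element of $D$ independently with probability $(\pi-\gamma)/(1-\gamma)=\gamma$. Our constructions average over $G$, so \emph{the scorer must not be given $G$, $R$ or $\Xo$}.

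\subsection{Preserving the Null Set}

A \emph{decoupler} is a pair $(A,V)$, generated from $X$ and from randomness independent of $(X,Y)$, such that $A\subseteq[d]$ and
\begin{equation}\label{eq:dec}
\text{given $(A,V)$, the variables $X_j$ $(j\in A)$ and the vector $X_{[d]\setminus A}$ are mutually independent.}
\end{equation}
This property does not involve $\P_{Y\mid X}$. For $j\in A$, let $Q_j$ be the law of $X_j$ given $(A,V)$. Define
\begin{equation}\label{eq:out}
\Xh_j=X_j\ \text{ and }\ \Xt_j\sim Q_j\ \text{ independently, for }j\in A;\qquad \Xh_j=\Xt_j=0\ \text{ for }j\notin A .
\end{equation}
The null set of the processed data is $\Hn^{(\mathrm{dec})}=\{j:Y\indep\Xh_j\mid\Xh_{-j},A,V\}$.

\begin{proposition}\label{prop:null}
For any decoupler and any $j\in\Hn$, exchanging $\Xh_j$ and $\Xt_j$ leaves the law of $(\Xh,\Xt,A,V,Y)$ unchanged, and $j\in\Hn^{(\mathrm{dec})}$. Suppose also that $\P(A=[d])>0$ and that, on this event, the law of $X$ given $(A,V)$ is equivalent to $\P_X$. Then $\Hn^{(\mathrm{dec})}=\Hn$.
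\end{proposition}

\begin{proof}
Let $j\in\Hn$ and condition on $(A,V)$. If $j\notin A$, then $\Xh_j=\Xt_j=0$ and there is nothing to prove. If $j\in A$, then by \eqref{eq:dec} and \eqref{eq:out} the pair $(X_j,\Xt_j)$ has law $Q_j\otimes Q_j$ and is independent of $(X_{-j},\Xt_{-j})$. The law of $Y$ given $(X,\Xt,A,V)$ is $\P_{Y\mid X}$, which depends only on $X_{-j}$. Hence the pair is independent of $(X_{-j},\Xt_{-j},Y)$. The first two claims follow.

Conversely, let $j\in\Hn^{(\mathrm{dec})}$. Given $A=[d]$ and $V$, we have $\Xh=X$, and the response still follows $\P_{Y\mid X}$. So $\P_{Y\mid X}$ agrees with a kernel depending only on $X_{-j}$, almost everywhere under a law equivalent to $\P_X$. Thus $j\in\Hn$.
\end{proof}

The difficulty is to generate a decoupler without seeing all of $X$. To cancel the dependence between $X_A$ and the other variables, the law of $V$ has to depend on entries that may be missing.

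\subsection{Pairwise Models}

Suppose the explanatory variables are real and
\begin{equation}\label{eq:pair}
\P_X(dx)\propto\exp\big(\tfrac12x^\top Jx\big)\prod_j\nu_j(dx_j),
\end{equation}
where $J$ is symmetric with zero diagonal and the $\nu_j$ are $\sigma$-finite measures. This covers all Ising models. It also covers $\mathcal N(0,\Omega^{-1})$, with $J=\operatorname{diag}(\Omega)-\Omega$ and $\nu_j(dx)=e^{-\Omega_{jj}x^2/2}dx$.

Fix $B>0$. Let $\Phi$ be the standard normal distribution function and $\phi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, and put
\[
\sigma=\frac{B}{\Phi^{-1}((1+\gamma)/2)},\qquad s=\|J\|+\sigma^2\|J\|^2,\qquad M=J_{CC}-\sigma^2J_{CD}J_{DC}+sI .
\]
The choice of $s$ makes $M$ positive semidefinite. For each $k\in D$ with $|X_k|\le B$, draw $Z_k$ from the density
\begin{equation}\label{eq:fill}
\frac{\phi_\sigma(|z|+B)}{1-\gamma}\quad\text{if }k\notin G,\qquad\qquad
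\frac{\phi_\sigma(z-X_k)-\phi_\sigma(|z|+B)}{\gamma}\quad\text{if }k\in G .
\end{equation}
For $k\in D$ with $|X_k|>B$, draw $Z_k\sim\mathcal N(X_k,\sigma^2)$. With $\xi\sim\mathcal N(0,I)$, the \emph{Gaussian decoupler} is
\begin{equation}\label{eq:gauss}
A=C,\qquad V=(U,U'),\qquad U=Z+\sigma^2J_{DC}X_C,\qquad U'=M^{1/2}X_C+\xi .
\end{equation}
When $\max_k|X_k|\le B$, these draws use only $(C,G,X_O)$. In practice we use the first density in \eqref{eq:fill} for every $k\notin G$. Theorem \ref{thm:main} accounts for the event that some entry exceeds $B$.

\begin{proposition}\label{prop:pair}
The pair \eqref{eq:gauss} is a decoupler, with
\[
Q_j(dx)\propto\exp\big(h_jx-sx^2/2\big)\,\nu_j(dx),\qquad h=J_{CD}U+M^{1/2}U' .
\]
Moreover, $\Hn^{(\mathrm{dec})}=\Hn$.
\end{proposition}

\begin{proof}
For $|x|\le B$ we have $\phi_\sigma(z-x)\ge\phi_\sigma(|z|+B)$, and $\int\phi_\sigma(|z|+B)\,dz=2(1-\Phi(B/\sigma))=1-\gamma$. So both expressions in \eqref{eq:fill} are probability densities. Their mixture with weights $1-\gamma$ and $\gamma$ is $\phi_\sigma(z-X_k)$. Averaging over $G$ therefore gives, exactly,
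\[
Z\mid X,C\ \sim\ \mathcal N(X_D,\sigma^2I).
\]
Given $C$, take the density of $(X,U,U')$ with respect to $\prod_j\nu_j$ and Lebesgue measure. Up to a constant, its logarithm is
\[
\tfrac12x^\top Jx-\frac{\|u-x_D-\sigma^2J_{DC}x_C\|^2}{2\sigma^2}-\tfrac12\|u'-M^{1/2}x_C\|^2 .
\]
The first term contains $x_C^\top J_{CD}x_D$ and the second contains $-x_C^\top J_{CD}x_D$, so these cancel. The remaining terms that involve $x_C$ are
\[
\tfrac12x_C^\top\big(J_{CC}-\sigma^2J_{CD}J_{DC}-M\big)x_C+x_C^\top\big(J_{CD}u+M^{1/2}u'\big)
=\sum_{j\in C}\big(h_jx_j-sx_j^2/2\big).
\]
This proves \eqref{eq:dec} and the formula for $Q_j$. Finally, $\P(A=[d])=\gamma^d>0$, and on that event $\prod_jQ_j$ is equivalent to $\P_X$. Proposition \ref{prop:null} gives the last claim.
\end{proof}

This construction needs one matrix square root per row, and otherwise only matrix products and one-dimensional sampling. It requires neither sparsity nor weak dependence.

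\subsection{General Models}

Now suppose that
\begin{equation}\label{eq:factor}
\P_X(dx)\propto\prod_{I\in\mathcal I}\frac1{w_I(x_I)}\ \prod_j\nu_j(dx_j),\qquad 0<w_I\le1,
\end{equation}
where $\mathcal I$ is a family of nonempty subsets of $[d]$, called factors, and the $\nu_j$ are probability measures.

Every positive mass function $p_X$ on a finite product set has this form: take uniform $\nu_j$ and the single factor $w_{[d]}=(\min p_X)/p_X$. So does every positive continuous density $p_X$ on $\mathbb R^d$. Indeed, $c(t)=\min\{e^{-t},\min_{\|x\|_\infty\le t}p_X(x)\}$ is positive and integrable on $[0,\infty)$, and $\prod_jc(|x_j|)\le c(\|x\|_\infty)\le p_X(x)$. Take $\nu_j(dx)\propto c(|x|)dx$ and $w_{[d]}=\prod_jc(|x_j|)/p_X(x)$. Any representation gives a valid procedure, and those with small factors give better power bounds.

Define $a_I=1-\inf w_I$ and $t_I=a_I(2/\gamma)^{|I|-1}$. Let $\ell_{jk}=2\sum_{I\supseteq\{j,k\}}t_I$ for $j\ne k$ and $\ell_{jj}=0$, and put
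\[
L=\max\Big(1,\ \max_j\sum_k\ell_{jk}\Big),\qquad n=\max_j|\{k:\ell_{jk}>1/2\}|\le2L,\qquad\eta=\frac1{32L^2}.
\]
The \emph{bond decoupler} has three steps.
\begin{enumerate}
\item Put each element of $C$ in $F_0$ with probability $\eta$. Let $F$ be the set of $j\in F_0$ such that
\begin{equation}\label{eq:prune}
\sum_{i\in F_0}\ell_{ik}\one\{\ell_{ik}\le\ell_{jk}\}\le1\qquad\text{for all }k\in D .
\end{equation}
\item For the factors $I$ that meet $F$, use $G$ to generate variables $E_I$ that, given $(C,F)$, are independent $\mathrm{Bernoulli}(a_I)$, and satisfy $I\cap D\subseteq G$ whenever $E_I=1$.
\item If $E_I=1$, declare $I$ \emph{bonded} with probability $(1-w_I(X_I))/a_I$. Let $\mathcal B$ be the family of bonded factors. Set $A=F\setminus\bigcup_{I\in\mathcal B}I$ and $V=(C,F,\mathcal B)$.
\end{enumerate}

\begin{proposition}\label{prop:bond}
These steps can always be carried out from $(C,G,X_O)$. They give a decoupler with $Q_j=\nu_j$ and $\Hn^{(\mathrm{dec})}=\Hn$. Moreover, $F$ is independent of $X$, and $\P(j\in F)\ge\gamma^{1+n}/(64L^2)$ for every $j$.
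\end{proposition}

Step 2 needs justification, because overlapping factors compete for the same elements of $G$. We isolate this point in a lemma.

\begin{lemma}\label{lem:extract}
Let $G$ contain each element of a finite set $D$ independently with probability $\gamma$. Suppose finitely many sets $D_l\subseteq D$ and numbers $a_l\in[0,1]$, $t_l\ge a_l(2/\gamma)^{|D_l|}$ satisfy $\sum_{l:\,k\in D_l}t_l\le1/2$ for all $k\in D$. Then one can generate from $G$ independent variables $E_l\sim\mathrm{Bernoulli}(a_l)$ such that $D_l\subseteq G$ whenever $E_l=1$.
\end{lemma}

\begin{proof}
Process the indices $l$ one at a time. We maintain a set $G'\subseteq G$, initially $G$, with two properties. It is independent of the variables $E_l$ produced so far. It contains the elements $k\in D$ independently, with probabilities $p_k=\gamma\prod(1-t_l)$, where the product is over the processed $l$ with $k\in D_l$. The hypothesis ensures $p_k\ge\gamma/2$ throughout.

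Let $l$ be the next index and write $a=a_l$, $t=t_l$. If $D_l$ is empty, draw $E_l$ independently. Otherwise $t\le1/2$. Label $D_l=\{1,\dots,r\}$ and put $\Pi_i=p_1\cdots p_i$, with $\Pi_0=1$. Then $a/\Pi_i\le t$ for all $i\le r$. If $D_l\subseteq G'$, set $E_l=1$ with probability $a/\Pi_r$. In all other cases set $E_l=0$. Thus $\P(E_l=1)=a$.

Let $c_i$ be the conditional probability of $i\in G'$, given $E_l$ and the membership of $1,\dots,i-1$ in $G'$. If $E_l=1$, then $c_i=1$. If one of $1,\dots,i-1$ is absent from $G'$, then $E_l=0$ is forced and $c_i=p_i$. In the remaining case,
\[
c_i=\frac{\Pi_i-a}{\Pi_{i-1}-a}\ \ge\ p_i\Big(1-\frac a{\Pi_i}\Big).
\]
So $c_i\ge p_i(1-t)$ always. Form $G''$ from $G'$ by keeping each $i\in D_l\cap G'$ with probability $p_i(1-t)/c_i$, and keeping all of $G'\setminus D_l$.

Given $E_l$ and the membership of $1,\dots,i-1$ in both $G'$ and $G''$, the event $i\in G''$ has probability $p_i(1-t)$. Hence the memberships of $1,\dots,r$ in $G''$ are independent of each other and of $E_l$. The set $G'\setminus D_l$ was not consulted and is independent of all of these. Finally, $(E_l,G'')$ is a function of $G'$ and fresh randomness, so it is independent of the earlier variables. Thus $G''$ has both properties, and we continue with it in place of $G'$.
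\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bond}]
Fix $k\in D$. If $F$ is nonempty, apply \eqref{eq:prune} to the $j\in F$ with the largest $\ell_{jk}$. This gives $\sum_{i\in F}\ell_{ik}\le1$, and so
\[
\sum_{I\ni k,\ I\cap F\ne\emptyset}t_I\ \le\ \frac12\sum_{i\in F}\ell_{ik}\ \le\ \frac12 .
\]
A factor that meets $F$ has $|I\cap D|\le|I|-1$, and $F$ is independent of $G$ given $C$. Lemma \ref{lem:extract}, applied given $(C,F)$ to the sets $I\cap D$, therefore carries out Step 2. If $E_I=1$ then $I\subseteq O$, so Step 3 reads only retained entries.

Given $(X,C,F)$, the factors that meet $F$ are bonded independently, with probabilities $1-w_I(X_I)$. By Bayes' rule, the law of $X$ given $V$ is proportional to
\[
\prod_{I\cap F=\emptyset}\frac1{w_I(x_I)}\ \prod_{I\in\mathcal B}\frac{1-w_I(x_I)}{w_I(x_I)}\ \prod_j\nu_j(dx_j),
\]
since each unbonded factor that meets $F$ contributes $w_I/w_I=1$. No factor in this display meets $A$. This proves \eqref{eq:dec} with $Q_j=\nu_j$. With positive probability $C=F_0=[d]$ and nothing is bonded, in which case $A=[d]$. As $\prod_j\nu_j$ is equivalent to $\P_X$, Proposition \ref{prop:null} gives $\Hn^{(\mathrm{dec})}=\Hn$.

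Step 1 does not use $X$. To bound $\P(j\in F)$, condition on the event that $j\in F_0$ and that every $k$ with $\ell_{jk}>1/2$ lies in $C$. This event has probability at least $\gamma^{1+n}\eta$. The indicators $\one\{i\in F_0\}$, $i\ne j$, remain independent with means at most $\eta$. Now \eqref{eq:prune} can fail only if, for some $k$ with $\ell_{jk}\le1/2$,
\[
\sum_{i\ne j}\one\{i\in F_0\}\,\ell_{ik}\one\{\ell_{ik}\le\ell_{jk}\}>\tfrac12 .
\]
This sum has mean at most $\eta L\le1/4$ and variance at most $\eta L\ell_{jk}$. By Chebyshev's inequality it exceeds $1/2$ with probability at most $16\eta L\ell_{jk}$. Summing over $k$ gives at most $16\eta L^2=1/2$. Hence $\P(j\in F)\ge\gamma^{1+n}\eta/2$.
\end{proof}

\subsection{Control of the False Discovery Rate}

Algorithm \ref{alg:main} combines these steps.

\begin{algorithm}[H]
\caption{Knockoffs by thinning and decoupling}\label{alg:main}
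\begin{algorithmic}
\STATE {\bfseries Input:} the rows $(\Xo,Y)$, the distribution $\P_X$, the strata or probabilities in SM, $\pi$, $q$, a scorer, and a choice of decoupler (with $B$ if Gaussian)
\STATE Thin the columns as in Section \ref{sec:thin}. If there is a shortfall, return $\hat S=\emptyset$.
\FOR{each row}
\STATE Draw $C$, $D$ and $G$ as in \eqref{eq:split}.
\STATE Generate $(A,V)$ with the chosen decoupler, and form $(\Xh,\Xt)$ by \eqref{eq:out}.
\ENDFOR
\STATE Compute the scores from the $N$ tuples $(\Xh,\Xt,A,V,Y)$.
\STATE {\bfseries Output:} the selection $\hat S$ of the filter \eqref{eq:filter}
\end{algorithmic}
\end{algorithm}

For the Gaussian decoupler let $\delta_B=\P(\max_{i\le N,\,j\le d}|X_{ij}|>B)$, which depends only on $\P_X$, $N$ and $B$. For the bond decoupler let $\delta_B=0$.

\begin{theorem}\label{thm:main}
Assume SM. For every $N$ and $d$, every $\P_{Y\mid X}$, and every scorer satisfying the swap condition, Algorithm \ref{alg:main} has
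\[
\mathrm{FDR}\le q+\delta_B .
\]
In particular, $\mathrm{FDR}\le q$ with the bond decoupler for every $\P_X$ of the form \eqref{eq:factor}, and with the Gaussian decoupler for every $\P_X$ of the form \eqref{eq:pair} supported in $[-B,B]^d$.
\end{theorem}

\begin{proof}
Consider an \emph{ideal run} with access to the complete data. It uses the same thinning, continues after a shortfall, and generates the decoupler exactly as defined. By Proposition \ref{prop:thin}, its tuples $(\Xh,\Xt,A,V,Y)$ are i.i.d. By Propositions \ref{prop:null}--\ref{prop:bond}, the law of each tuple is invariant under the exchange of $\Xh_j$ and $\Xt_j$ for $j\in\Hn$. So the joint law is invariant under making this exchange in all rows. By the swap condition, this exchange reverses the sign of $W_j$ alone. Lemma \ref{lem:filter} shows that the ideal run has FDR at most $q$.

Couple the two runs by using the same random draws. Outside an event of probability $\delta_B$, Algorithm \ref{alg:main} returns either the ideal selection or, after a shortfall, the empty set. In both cases its false discovery proportion is at most that of the ideal run. On the exceptional event it is at most one.
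\end{proof}

For unbounded pairwise models, one obtains \eqref{eq:fdr} by choosing $B$ with $\delta_B<q$ and running the filter at level $q-\delta_B$.

\section{Power and Its Limits}\label{sec:power}

An FDR bound alone could be met by selecting nothing. We now show that Algorithm \ref{alg:main} keeps much of the signal, and that its two main restrictions cannot be removed.

\subsection{Setup}

\paragraph{Signals.} Fix a function $\psi$ of the response with $|\psi|\le1$, and let $f(x)=\E[\psi(Y)\mid X=x]$. We measure the strength of variable $j$ by the expected conditional covariance in the complete data,
\[
\theta_j=\E\big[\psi(Y)\,(X_j-\E[X_j\mid X_{-j}])\big],
\]
which vanishes for null variables (see, e.g., \cite{sp}). For $\theta>0$ let $S_\theta=\{j:|\theta_j|\ge\theta\}$. Call $f$ \emph{monotone} if, for each $j$, it is either everywhere nondecreasing or everywhere nonincreasing in $x_j$. Logistic regression with $\psi(y)=y$ is an example.

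\paragraph{Scores.} Let $\mu_j$ be the mean of $Q_j$, and put
\[
\zeta_j=\one\{j\in A\}\psi(Y)(\Xh_j-\mu_j),\qquad\tilde\zeta_j=\one\{j\in A\}\psi(Y)(\Xt_j-\mu_j).
\]
Let $T_j$ and $\tilde T_j$ be the absolute values of their averages over the $N$ rows. These scores satisfy the swap condition.

\paragraph{Designs.} We consider three settings, each with a constant $\Gamma$.
\begin{enumerate}
\item[(i)] Model \eqref{eq:pair} on $[-B,B]^d$, with the Gaussian decoupler and $f$ monotone. Here $\Gamma=B^2e^{2sB^2}/\gamma^2$.
\item[(ii)] Model \eqref{eq:factor} on $[-B,B]^d$, with the bond decoupler, $f$ monotone, and $\prod_{I\ni j}w_I\ge w_0>0$ for all $j$. Here $\Gamma=(64BL^2)^2/(\gamma^{1+n}w_0^2)^2$.
\item[(iii)] $X\sim\mathcal N(0,\Omega^{-1})$ with unit variances, with the Gaussian decoupler and $f$ arbitrary. Here $\Gamma=(1+s)/\gamma^2$.
\end{enumerate}

\subsection{Power of the Procedure}

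\begin{proposition}\label{prop:power}
Assume SM and one of (i)--(iii), and let $\delta\in(0,1)$. If $|S_\theta|\ge1/q$ and
\[
N>\frac{72\,\Gamma\log(4d/\delta)}{\theta^2},
\]
then Algorithm \ref{alg:main} with the scores above satisfies $\P(S_\theta\subseteq\hat S)\ge1-\delta-\delta_B-\P(\text{shortfall})$.
\end{proposition}

\begin{proof}
It suffices to show that the ideal run succeeds with probability at least $1-\delta$. We have $\E\tilde\zeta_j=0$, because $\Xt_j$ is a fresh draw with mean $\mu_j$. We first prove
\begin{equation}\label{eq:retain}
|\E\zeta_j|\ge\kappa|\theta_j|,\qquad\text{with}\quad
\kappa=\gamma e^{-sB^2},\quad\kappa=\frac{\gamma^{1+n}w_0^2}{64L^2},\quad\kappa=\frac{\gamma}{1+s}
\end{equation}
in (i), (ii) and (iii) respectively.

Write $P_j$ for the law of $X_j$ given $X_{-j}$, and let $X_j'$ be a conditionally independent draw from it. Put $H(x,x')=(f(x,X_{-j})-f(x',X_{-j}))(x-x')$. The pair $(X_j,X_j')$ is exchangeable given $X_{-j}$. On $\{j\in A\}$, the pair $(X_j,\Xt_j)$ is exchangeable given $(A,V,X_{-j})$. Since $\E\zeta_j=\E[\one\{j\in A\}f(X)(X_j-\Xt_j)]$, symmetrizing gives
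\[
\theta_j=\tfrac12\E H(X_j,X_j'),\qquad\E\zeta_j=\tfrac12\E\big[\one\{j\in A\}H(X_j,\Xt_j)\big].
\]
If $f$ is monotone, $H$ has constant sign. So in (i) and (ii) it is enough to show that, given $X_{-j}$, the sub-probability law of $(X_j,\Xt_j)$ on $\{j\in A\}$ is at least $\kappa\,P_j\otimes P_j$.

\emph{Setting (i).} The event $j\in C$ has probability $\gamma$, and $C$ is independent of $X$. Condition on $X_{-j}$ and on a set $C\ni j$. If $X_j=x$, then $V$ has a Gaussian density $g_x$ with covariance $\operatorname{diag}(\sigma^2I,I)$. By \eqref{eq:gauss}, the squared Mahalanobis distance between the means of $g_x$ and $g_{x'}$ is
\[
(x-x')^2\big(\sigma^2\|J_{Dj}\|^2+M_{jj}\big)=s(x-x')^2 .
\]
Let $\bar g=\int g_x\,P_j(dx)$. By \eqref{eq:dec}, $Q_j$ is also the law of $X_j$ given $(C,V,X_{-j})$, so $Q_j(dx')=g_{x'}(V)P_j(dx')/\bar g(V)$. The density of $(X_j,\Xt_j)$ with respect to $P_j\otimes P_j$ is therefore
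\[
\int\frac{g_xg_{x'}}{\bar g}\ \ge\ \Big(\int\sqrt{g_xg_{x'}}\Big)^2=e^{-s(x-x')^2/4}\ \ge\ e^{-sB^2},
\]
where the first step is the Cauchy--Schwarz inequality.

\emph{Setting (ii).} Put $w=\prod_{I\ni j}w_I\in[w_0,1]$. Then $\P(j\in A\mid X)=\P(j\in F)\,w(X)\ge\P(j\in F)\,w_0$, and on $\{j\in A\}$ the knockoff is a fresh draw from $\nu_j$. Also $P_j=w^{-1}\nu_j/\int w^{-1}d\nu_j\le\nu_j/w_0$. The sub-probability law is thus at least $\P(j\in F)\,w_0^2\,P_j\otimes P_j$, and Proposition \ref{prop:bond} gives \eqref{eq:retain}.

\emph{Setting (iii).} Here $Q_j$ is normal with mean $h_j/(\Omega_{jj}+s)$ and variance $1/(\Omega_{jj}+s)$. By \eqref{eq:gauss},
\[
\E[h\mid X,C]=J_{CD}X_D+\sigma^2J_{CD}J_{DC}X_C+MX_C=(JX)_C+sX_C .
\]
So $\E[X_j-\mu_j\mid X,C]=(\Omega X)_j/(\Omega_{jj}+s)$ for $j\in C$. On the other hand, $X_j-\E[X_j\mid X_{-j}]=(\Omega X)_j/\Omega_{jj}$. Hence $\E\zeta_j=\gamma\theta_j\Omega_{jj}/(\Omega_{jj}+s)$. Unit variances imply $\Omega_{jj}\ge1$, which completes the proof of \eqref{eq:retain}.

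\emph{Concentration.} Let $v=B$ in (i) and (ii), and $v=(1+s)^{-1/2}$ in (iii), so that $\Gamma=v^2/\kappa^2$. For $\zeta\in\{\zeta_j,\tilde\zeta_j\}$ we have $\E e^{t(\zeta-\E\zeta)}\le e^{2t^2v^2}$ for all real $t$. In (i) and (ii) this is Hoeffding's lemma, as $|\zeta|\le2B$. In (iii), $|\zeta|$ is stochastically dominated by the absolute value of a $\mathcal N(0,v^2)$ variable. With an independent copy $\zeta'$, convexity then gives
\[
\E e^{t(\zeta-\E\zeta)}\le\E\cosh(t(\zeta-\zeta'))\le\E\cosh(2t\zeta)\le e^{2t^2v^2}.
\]
By the Chernoff and union bounds, with probability at least $1-\delta$ all $2d$ averages are within $\epsilon=v\sqrt{8\log(4d/\delta)/N}$ of their means. The assumption on $N$ says that $\kappa\theta>3\epsilon$.

On this event $W_j\ge-\epsilon$ for all $j$, and $W_j\ge\kappa\theta-2\epsilon>\epsilon$ for $j\in S_\theta$. At $t^*=\min_{j\in S_\theta}W_j$, the ratio in \eqref{eq:filter} is therefore at most $1/|S_\theta|\le q$. Hence $\tau\le t^*$ and $S_\theta\subseteq\hat S$.
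\end{proof}

To read this result, fix $\pi,\omega,\Delta$ and $\delta$. By \eqref{eq:short}, $O(\log d)$ rows make a shortfall unlikely. For Ising models with bounded $\|J\|$, however dense, $\Gamma$ is bounded and $O(\theta^{-2}\log d)$ rows suffice. This is the order that the same concentration argument gives with complete data, whereas deletion needs exponentially many rows.

For Gaussian designs, $B=\sqrt{2\log(2Nd/\delta)}$ gives $\delta_B\le\delta$. Since $\|J\|\le\|\Omega\|$, we get $\Gamma=O(\|\Omega\|^2\log(Nd))$. This covers the autoregressive design simulated in \cite{kgy}, including the experiment in which the true variables are missing and MIR fails.

\subsection{Lower Bounds}

Our two lower bounds apply to all selection procedures, randomized or not. They share the following step.

\begin{lemma}\label{lem:lb}
Suppose a procedure has FDR at most $q$ under a model whose set of non-null variables is $S^*$, and also under a family of rival models in which all of $S^*$ is null. Suppose a mixture of the rivals gives an observed dataset within total variation distance $\epsilon$ of that of the first model. Then $\P(\hat S\ne\emptyset)\le2q+\epsilon$ under the first model.
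\end{lemma}

\begin{proof}
Let $\varphi=|\hat S\cap S^*|/\max(1,|\hat S|)\in[0,1]$. Each rival has $\E\varphi\le q$, so the first model has $\E\varphi\le q+\epsilon$. Under the first model the false discovery proportion is $\one\{\hat S\ne\emptyset\}-\varphi$, and its mean is at most $q$.
\end{proof}

We begin with the missingness mechanism. Fix $b\ge1$, $p\in(0,1)$ and $0<\beta\le p/(14b)$. Let $X_0$ be uniform on $[0,1]$. Independently, let $(X_l,X_{b+l})$, $l=1,\dots,b$, be independent pairs of signs with mass function $(1+x_lx_{b+l}/2)/4$. This is a bounded pairwise model. In the \emph{reference model}, $Y\in\{-1,1\}$ has $\E[Y\mid X]=\beta\sum_{l=1}^bX_l$. The variables $X_0,\dots,X_b$ are always observed, and each $X_{b+l}$ is missing independently with probability $p$.

\begin{proposition}\label{prop:mar}
Let $K$ be a positive integer. Suppose a procedure has FDR at most $q$ for this $\P_X$, for all response distributions, and for all mechanisms of form (a) in which $X_0,\dots,X_b$ are observed and $\Lambda_{b+l}=(\lceil KX_0\rceil,X_l)$. Then in the reference model
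\[
\P(\hat S\ne\emptyset)\le2q+\frac{N^2}{2K}.
\]
In particular, a procedure with FDR at most $q$ under all response distributions and all MAR mechanisms has $\P(\hat S\ne\emptyset)\le2q$ in the reference model, for every $N$.
\end{proposition}

\begin{proof}
For each of the $K$ values of $\lceil KX_0\rceil$, which we call bins, and each $l\le b$, choose two signs. Write $u_l,u_l'$ for the signs of the bin containing $X_0$. With $\alpha=p/4$, define
\[
e_l=(1-p)(1+\alpha u_lX_l+\alpha u_l'),\qquad
f_l=\beta\Big(2X_{b+l}+\frac{u_l}\alpha-\frac{2u_l'X_{b+l}}\alpha\Big).
\]
In the rival model $\E[Y\mid X]=\sum_lf_l$, and, given $(X,Y)$, each $X_{b+l}$ is observed independently with probability $e_l$. This is well defined because $0\le e_l\le(1-p)(1+p/2)\le1$ and $|f_l|\le14\beta/p$. The mechanism has the stated form, and $X_1,\dots,X_b$ are null.

Mix the rivals by drawing all signs independently and uniformly, and write $\langle\cdot\rangle$ for the average over signs. Then
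\[
\langle e_l\rangle=1-p,\qquad\langle f_le_l\rangle=(1-p)\beta X_l,\qquad\langle f_l(1-e_l)\rangle=2\beta X_{b+l}-(1-p)\beta X_l .
\]
Since $\E[X_{b+l}\mid X_l]=X_l/2$, the last expression has conditional mean $p\beta X_l$ given $X_l$.

Given $X$ and the signs, the response $y$ and the pattern $r\in\{0,1\}^b$ have probability
\[
\tfrac12\Big(1+y\sum_lf_l\Big)\prod_le_l^{r_l}(1-e_l)^{1-r_l}.
\]
Expand the sum. Average over the signs, and over each missing $X_{b+l}$ given $X_l$. Each term factorizes over $l$, and the identities above give
\[
\tfrac12\Big(1+y\beta\sum_{l=1}^bX_l\Big)\prod_l(1-p)^{r_l}p^{1-r_l}.
\]
So one observed row has the same law under the mixture as in the reference model.

The column $X_0$ has the same law in both. Given this column, rows in distinct bins use independent signs. The two datasets thus have the same conditional law unless two rows share a bin, which has probability at most $N^2/(2K)$. Lemma \ref{lem:lb} gives the bound. All these mechanisms are MAR, so letting $K\to\infty$ gives the last claim.
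\end{proof}

For fixed $p,\beta$ and $b\ge1/q$, Propositions \ref{prop:thin} and \ref{prop:power} show that Algorithm \ref{alg:main} with $\pi<1-p$ finds all $b$ signals from $O(K\log(2K))$ rows. Proposition \ref{prop:mar} shows that a polynomial dependence on the number of strata is necessary.

We turn to the order of the interactions. Fix $r\ge2$ and $0<\beta\le1/(2b)$. Let $X$ consist of $b$ independent blocks of $r$ signs. Block $l$ contains $X_l$ and $r-1$ further signs with product $\chi_l$, and it has mass function $2^{-r}(1+x_l\chi_l/2)$. Let each entry be observed independently with known probability $\pi$.

\begin{proposition}\label{prop:order}
Suppose a procedure has FDR at most $q$ for this design and mechanism under all response distributions. If $Y\in\{-1,1\}$ has $\E[Y\mid X]=\beta\sum_{l=1}^bX_l$, then $\P(\hat S\ne\emptyset)\le2q+Nb\pi^{r-1}$.
\end{proposition}

\begin{proof}
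Take the single rival $\E[Y\mid X]=2\beta\sum_l\chi_l$, in which $X_1,\dots,X_b$ are null. With respect to the uniform measure, the two densities of $(X,Y)$ are
\[
\Big(1+y\beta\sum_lx_l\Big)\prod_l(1+x_l\chi_l/2)\qquad\text{and}\qquad\Big(1+2y\beta\sum_l\chi_l\Big)\prod_l(1+x_l\chi_l/2).
\]
Suppose that in every block at least one of the $r-1$ further signs is missing. Averaging over those signs averages each $\chi_l$ uniformly over $\pm1$, and both densities become $1+y\beta\sum_lx_l$. The missingness pattern has the same law in both models, and the supposition fails in some row with probability at most $Nb\pi^{r-1}$. Apply Lemma \ref{lem:lb}.
\end{proof}

With one factor per block, setting (ii) holds here with $w_0=1/3$, $n\le r-1$ and $L\le2r(2/\gamma)^{r-1}$. Thus $\Gamma=(2/\gamma)^{O(r)}$, and the upper and lower bounds are both exponential in $r$.

\section{Discussion and Relevant Work}\label{sec:disc}

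Our results have limitations. SM does not contain every MAR mechanism, so our assumptions and those of \cite{kgy} are not nested. Proposition \ref{prop:mar} shows that some restriction is needed once MIR is dropped, but not that SM is the weakest one. We assume that $\P_X$ is known exactly. The constants in Proposition \ref{prop:power} can be large, and we have not evaluated the procedure numerically. We do not know whether the extra logarithm for Gaussian designs is needed by a procedure that allows arbitrary scorers.

The closest work is \cite{kgy}, which identified the shift of the null set and suggested preserving that set directly. Xie et al.\ \cite{xie} construct knockoffs with missing predictors in a parametric latent regression model. Their construction uses the parameters of the response model and a strengthening of MAR. Wang et al.\ \cite{wang} combine knockoffs with multiple imputation, and their argument assumes that the imputed data follow the law of the complete data. Bacci et al.\ \cite{bacci} also use multiple imputation, and assess it by simulation. Robinson and Lall \cite{pairci} give an asymptotic conditional independence test, whose guarantee for the complete-data null requires a consistent imputer. To our knowledge, Theorem \ref{thm:main} is the first finite-sample FDR guarantee for knockoffs that uses rows with missing non-null variables and assumes nothing about the response distribution.

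Several of our tools are classical. Redrawing variables given a latent variable is a known way to make knockoffs \cite{sesia,gimenez}, as is conditioning on a separating set \cite{bates,huang}. The variable $U'$ is the Hubbard--Stratonovich variable \cite{hubbard,martens}. The bonds are those of Swendsen and Wang \cite{sw} and Edwards and Sokal \cite{es}; see \cite{higdon} for partial decoupling. The mixture \eqref{eq:fill} is Doeblin's decomposition, whose relation to erasure channels is described in \cite{makur}. Similar Gaussian-generating kernels appear in average-case reductions \cite{mawu}. Lemma \ref{lem:extract} is in the spirit of domination by product measures \cite{lss}. Our contribution is to generate decoupling variables with exactly the required law from incomplete rows, and to use them to preserve the null set. Proposition \ref{prop:mar} follows the mixing strategy of Robins and Ritov \cite{rr} and is related to the hardness result of Shah and Peters \cite{sp}, although here $\P_X$ is known. Boolean couplings that are invisible under partial observation, as in Proposition \ref{prop:order}, are used for estimation lower bounds in \cite{rc}.

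\section{Conclusion}

Model-X knockoffs can control the FDR in finite samples when important variables have missing entries, without imputing those entries correctly and without a model for the response. It is enough to decouple the entries that receive knockoffs from all the others, and under sequential missingness this can be done from the observed data alone. For pairwise models with bounded spectral norm, the procedure detects signals from a number of rows that is polylogarithmic in the dimension. Under unrestricted MAR, no procedure has a comparable guarantee.

\end{document}
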